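# Worst-case rates of optimum gradient algorithms that switch between two values of *s*

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the minimization of a positive-definite quadratic function, in $\mathbb R^d$ or in a Hilbert space, by optimum $s$-gradient iterations whose order $s$ varies. Worst cases are taken over all operators with spectrum in a given interval $[m,M]$. For arbitrary switching between the orders $s$ and $2s$, we show that every return to the order $2s$ improves the classical Chebyshev bound by an explicit factor, which is best possible. In particular, alternating between $s$ and $2s$ has exactly the worst-case asymptotic rate of the optimum $3s$-gradient algorithm. More generally, alternating between two orders $a<b\le 2a$ has a better worst-case rate per gradient evaluation than keeping the order fixed at $b$, for every condition number. The exact worst-case rate is also found for $b=3a$. In dimension at most $2s+1$, periodic switching between $s$ and $2s$ converges superlinearly.

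## 1 Introduction

The optimum $s$-gradient algorithm is the conjugate gradient method restarted every $s$ steps. For fixed $s$, its behaviour on a quadratic function $f$ is now well understood. One iteration multiplies $f$ by at most a number $R_s^*$ given by the Chebyshev polynomial of degree $s$ (Meinardus, 1963; Forsythe, 1968). Pronzato, Wynn and Zhigljavsky (2009, Theorem 4), hereafter PWZ, derive this bound from optimum design theory and exhibit a starting point for which it is attained at every iteration. The normalized gradients tend to a two-point cycle when $s=1$ (Akaike, 1959). Forsythe conjectured the same for all $s$, and Colbrook *et al.* (2026) have shown that this is true for $s\le3$ and false for $s\ge4$.

Much less is known when $s$ varies, although the idea of disturbing the limit cycle is old. It goes back to Forsythe and Motzkin (1951). Zhuk and Bondarenko (1984), whose paper we know only through its abstract, also propose acceleration devices based on the asymptotics, and Baker *et al.* (2009) vary the restart length of GMRES for the same purpose. The closest earlier work is Sect. 1.5 of PWZ. Their Theorems 10 and 11 establish superlinear convergence in $\mathbb R^3$ for algorithms that switch between $s=1$ and $s=2$. In higher dimensions the advantage of switching is supported by simulations. They explain why it cannot be proved by bounding one iteration at a time, and leave open the analysis of several consecutive iterations.

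We give such an analysis, valid in every dimension and for every $s$. Our main result, Theorem 2, extends the bound $R_s^*$ to any sequence of orders taken from $\{s,2s\}$. It shows that, in the long run, an iteration of order $2s$ and one of order $s$ together achieve the factor $R_{3s}^*$, rather than the product $R_s^*R_{2s}^*$. In the worst case, the additional restart therefore costs nothing. The theorem also shows that Algorithm B of PWZ, with one or two steepest-descent iterations per cycle, has a better worst-case rate than the optimum 2-gradient algorithm. We know of no earlier dimension-free proof that periodic switching improves on the worst-case rate of the larger order.

The proofs add up squared norms so that the unknown inner products cancel. This way of bounding a worst case comes from performance estimation (Drori and Teboulle, 2014). See de Klerk *et al.* (2017) for exact line search and Taylor *et al.* (2018) for Lyapunov functions. The principle that different steps may have incompatible worst cases also underlies the step-size hedging of Altschuler and Parrilo (2026).

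Sect. 2 fixes the notation. Sect. 3 treats switching between $s$ and $2s$, and Sect. 4 the alternation of other pairs of orders. Sect. 5 concerns superlinear convergence in small dimension, and Sect. 6 lists some open questions.

## 2 Optimum gradient iterations of variable order

Let $A$ be a bounded self-adjoint operator on a real Hilbert space $\mathcal H$, with spectrum in $[m,M]$, where $0<m<M$. Put $\varrho=M/m$. Placing the minimizer at the origin, we minimize $f(x)=\frac12(Ax,x)$, in exact arithmetic. Throughout we use the inner product and norm
$$\langle x,y\rangle=(Ax,y),\qquad |x|^2=\langle x,x\rangle=2f(x),$$
for which $A$ is again self-adjoint. Orthogonality always refers to $\langle\cdot,\cdot\rangle$.

### 2.1 Updating rules

Write $\mathcal K_s(x)=\mathrm{span}\{Ax,\dots,A^sx\}$. An *iteration of order $s$* maps $x$ to the minimizer of $f$ on $x+\mathcal K_s(x)$. This is the unique vector that is orthogonal to $\mathcal K_s(x)$ and has the form $P(A)x$, with $P$ a polynomial, $\deg P\le s$ and $P(0)=1$. A *switching algorithm* obtains $x_{k+1}$ from $x_k$ by an iteration of order $s_k$.

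**Lemma 1.** *Let $y$ be obtained from $x$ by an iteration of order $b$, and $z$ from $y$ by an iteration of order $a\le b$. Then, for polynomials $\phi$ and $\chi$,*
$$\langle y,\phi(A)x\rangle=\phi(0)\,|y|^2\qquad\text{if }\deg\phi\le b,\tag{1}$$
$$\langle z,\chi(A)x\rangle=\chi(0)\,|y|^2\qquad\text{if }\deg\chi\le b-a.\tag{2}$$

*Proof.* The vector $\phi(A)x-\phi(0)y$ belongs to $\mathcal K_b(x)$, so it is orthogonal to $y$. This gives (1). For (2), write $z=P(A)y$ and apply (1) to $\phi=P\chi$. ∎

The case $a=b$ of (2) is identity (1.18) of PWZ.

### 2.2 Rates of convergence

Let $T_s$ be the Chebyshev polynomial, $T_s(\cos\theta)=\cos s\theta$, and put
$$C_s(t)=T_s\!\left(\frac{M+m-2t}{M-m}\right),\qquad c_s=C_s(0)=\cosh s\eta,\qquad \cosh\eta=\frac{\varrho+1}{\varrho-1},\quad\eta>0 .$$
We have $|C_s|\le1$ on $[m,M]$. Comparison with $C_s(A)x/c_s$ therefore shows that an iteration of order $s$ multiplies $f$ by at most
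$$R_s^*=c_s^{-2}.\tag{3}$$
As in PWZ, such an iteration is counted as $s$ gradient evaluations. For fixed $s$, the worst-case rate per gradient evaluation is $N_s^*=(R_s^*)^{1/s}$, which is strictly decreasing in $s$.

For $a<b$ and the sequence of orders $b,a,b,a,\dots$, define
$$R_{a,b}^*=\sup\ \limsup_{n\to\infty}\left[\frac{f(x_{2n})}{f(x_0)}\right]^{1/n},\qquad N_{a,b}^*=(R_{a,b}^*)^{1/(a+b)}.$$
The supremum is over all $\mathcal H$, all $A$ with spectrum in $[m,M]$, and all $x_0\neq0$. Since $f(x_k)$ is non-increasing, starting with the order $a$ gives the same value.

## 3 Switching between $s$ and $2s$

Fix $s\ge1$. Iterations of order $s$ will be called *short*, and those of order $2s$ *long*. The result of a short iteration from $x$ is denoted by $\hat x$. Put
$$c=c_s,\qquad \epsilon=c^2-1>0,\qquad \omega=1+\sqrt2 .$$
Since $T_{js}=T_j\circ T_s$,
$$R_s^*=\frac1{c^2},\qquad R_{2s}^*=\frac1{(1+2\epsilon)^2},\qquad R_{3s}^*=\frac1{c^2(1+4\epsilon)^2}.\tag{4}$$

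### 3.1 A family of Lyapunov functions

Let $X=C_s(A)$ and $S=(I-X^2)^{1/2}$, so that $|x|^2=|Xx|^2+|Sx|^2$. The quantity
$$D(x)=|x|^2-c^2|\hat x|^2$$
measures how much better than its worst case a short iteration from $x$ would be. The optimality of $\hat x$ gives $c|\hat x|\le|Xx|$, and hence
$$D(x)\ge|Sx|^2\ge0.\tag{5}$$
For $\alpha\ge0$ define
$$L_\alpha(x)=|x|^2+\alpha^2D(x).$$

**Theorem 1.** *Let $x\in\mathcal H$ and $\alpha\ge0$. Let $y$ be obtained from $x$ by a long iteration, and let $z=\hat y$. Then*

(i) $L_\alpha(x)\ge c^2L_\alpha(\hat x)$;

(ii) $L_\alpha(x)\ge(1+k\epsilon)^2|y|^2$, *with* $k=1+\sqrt{1+\alpha^2}$;

(iii) *for every $\beta\in[0,\omega]$,*
$$L_\alpha(x)\ge c^2(1+k\epsilon)^2L_\beta(z),\qquad\text{with } k=\beta+\alpha\sqrt{1+2\beta-\beta^2}.$$

*Proof.* (i) Let $u=\hat x$. By (2), $\langle\hat u,x\rangle=|u|^2$. Therefore
$$D(x)-c^2D(u)=|x|^2-2c^2|u|^2+c^4|\hat u|^2=|x-c^2\hat u|^2\ge0 .$$
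Together with $|x|^2\ge c^2|u|^2$, this proves (i).

(ii) The operator $X^2$ is a polynomial of degree $2s$ in $A$, so (1) gives
$$\langle Xx,Xy\rangle=c^2|y|^2,\qquad\langle Sx,Sy\rangle=-\epsilon|y|^2.\tag{6}$$
Put $\gamma=\sqrt{1+\alpha^2}$. By the Cauchy–Schwarz inequality and (5),
$$(c^2+\gamma\epsilon)|y|^2=\langle Xx,Xy\rangle-\gamma\langle Sx,Sy\rangle\le\left(|Xx|^2+\gamma^2|Sx|^2\right)^{1/2}|y|\le L_\alpha(x)^{1/2}\,|y| .$$
Since $c^2+\gamma\epsilon=1+k\epsilon$, this proves (ii).

(iii) Put $p=\sqrt{1+2\beta-\beta^2}$ and $K=1+k\epsilon$. Note that $p^2+(\beta-1)^2=2$. From (5) and (6),
$$0\le|\alpha Sx+pKSy|^2\le\alpha^2D(x)-2\alpha pK\epsilon|y|^2+p^2K^2\left(|y|^2-c^2|z|^2\right).\tag{7}$$
Next, $\hat z=P(A)y$ for a polynomial $P$ with $\deg P\le2s$ and $P(0)=1$. Lemma 1 thus gives
$$\langle x,y\rangle=|y|^2,\qquad\langle x,\hat z\rangle=\langle P(A)x,y\rangle=|y|^2,\qquad\langle y,\hat z\rangle=|z|^2 .$$
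Consequently,
$$\begin{aligned}0&\le\left|x+(\beta-1)Ky-\beta c^2K\hat z\right|^2\\&=|x|^2+\left[(\beta-1)^2K^2-2K(1+\beta\epsilon)\right]|y|^2+c^2K^2\left[\beta^2c^2|\hat z|^2-2\beta(\beta-1)|z|^2\right].\end{aligned}\tag{8}$$
Add (7) and (8). The coefficient of $|y|^2$ is
$$2K^2-2K[1+(\beta+\alpha p)\epsilon]=0 .$$
Since $p^2+2\beta(\beta-1)=1+\beta^2$, what remains is
$$0\le L_\alpha(x)-c^2K^2\left[(1+\beta^2)|z|^2-\beta^2c^2|\hat z|^2\right]=L_\alpha(x)-c^2K^2L_\beta(z).\qquad∎$$

*Remark 1.* For $\alpha=\beta=2$ we get $k=4$ in (iii), that is, $L_2(z)\le R_{3s}^*L_2(x)$. Under alternation, the sequence $L_2(x_{2n})/(R_{3s}^*)^n$ is thus non-increasing. The vector $\hat z$ serves only in the analysis and need not be computed by the algorithm. □

### 3.2 A bound for arbitrary switching

A *run* is a maximal block of consecutive iterations of the same order. Define
$$\Gamma=\frac{R_{3s}^*}{R_s^*R_{2s}^*}=\left(\frac{1+2\epsilon}{1+4\epsilon}\right)^2\in\left(\tfrac14,1\right).$$

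**Theorem 2.** *Let the orders $s_0,\dots,s_{n-1}\in\{s,2s\}$ be chosen in any way, possibly depending on the iterates. If they contain $J\ge1$ runs of long iterations, then*
$$f(x_n)\le\Gamma^{J-1}\left(\prod_{k=0}^{n-1}R_{s_k}^*\right)f(x_0).\tag{9}$$

*Proof.* Consider the blocks of consecutive iterations that begin and end with a long iteration, contain a short one, and contain no two adjacent long ones. Call a maximal such block a *chain*. The union of two overlapping blocks of this kind is again of this kind, so distinct chains are disjoint.

There are $J-1$ runs of short iterations lying between two long iterations, and each belongs to exactly one chain. Outside the chains we use (3). It therefore suffices to prove that a chain containing $j\ge1$ runs of short iterations improves the product of the bounds (3) by the factor $\Gamma^j$.

Let such a chain lead from $x$ to $x'$ and contain $q$ short iterations. It contains $j+1$ long ones. Set
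$$\alpha_0=0,\qquad\alpha_1=\omega,\qquad\alpha_i=2\quad(2\le i\le j).$$
For $i=1,\dots,j$, apply Theorem 1(iii), with $(\alpha,\beta)=(\alpha_{i-1},\alpha_i)$, to the $i$-th long iteration and the short one that follows it. Apply Theorem 1(i), with $\alpha=\alpha_i$, to the remaining short iterations of that run. Finally, apply Theorem 1(ii), with $\alpha=\alpha_j$, to the last long iteration. Since $L_0(x)=|x|^2$, we obtain
$$|x|^2\ge c^{2q}\prod_{i=1}^{j+1}(1+k_i\epsilon)^2\,|x'|^2,$$
where $k_i=\alpha_i+\alpha_{i-1}(1+2\alpha_i-\alpha_i^2)^{1/2}$ for $i\le j$, and $k_{j+1}=1+(1+\alpha_j^2)^{1/2}$. In view of (4), it remains to check that
$$\prod_{i=1}^{j+1}(1+k_i\epsilon)\ge(1+2\epsilon)(1+4\epsilon)^j.\tag{10}$$

If $j=1$, then $k_1=\omega>2.41$ and $k_2=1+\sqrt{1+\omega^2}>3.61$. The product is at least
$$1+6.02\,\epsilon+8.7\,\epsilon^2\ge1+6\epsilon+8\epsilon^2=(1+2\epsilon)(1+4\epsilon).$$

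If $j\ge2$, then $k_1>2.41$, $k_2=2+\omega>4.41$ and $k_{j+1}=1+\sqrt5>3.23$, while the other $j-2$ values equal $4$. The product of the three exceptional factors is at least
$$1+10.05\,\epsilon+32.6\,\epsilon^2+34.3\,\epsilon^3\ge1+10\epsilon+32\epsilon^2+32\epsilon^3=(1+2\epsilon)(1+4\epsilon)^2 .$$
This proves (10). ∎

Consider now the periodic algorithm whose cycle consists of $m_1\ge1$ short iterations followed by $\ell\ge1$ long ones. Algorithm B of PWZ is the case where $s=1$ and $\ell$ is even.

**Corollary 1.** *After $n$ cycles of this algorithm, $f$ has been multiplied by at most $\Gamma^{-1}B^n<4B^n$, where*
$$B=(R_s^*)^{m_1-1}(R_{2s}^*)^{\ell-1}R_{3s}^* .$$
*If $m_1\in\{1,2\}$, the corresponding rate per gradient evaluation satisfies*
$$B^{1/[s(m_1+2\ell)]}<N_{2s}^*$$
*for all $s$, all $\ell$ and all $\varrho>1$.*

*Proof.* The first statement is (9) with $J=n$. By (4), the second is equivalent to
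$$(1+\epsilon)^{m_1}(1+4\epsilon)^2>(1+2\epsilon)^{m_1+2}.$$
For $m_1=1,2$ this follows from $(1+\epsilon)(1+4\epsilon)>(1+2\epsilon)^2$ and $1+4\epsilon>1+2\epsilon$. ∎

### 3.3 Slowest trajectories

The following lower bound holds for any two orders. It will show that $\Gamma$ is the right constant.

**Theorem 3.** *Let $1\le a<b$. There are a diagonal matrix $A$ of size $a+b+1$, with extreme eigenvalues $m$ and $M$, and a point $x_0\ne0$ for which the orders $b,a,b,a,\dots$ give*
$$f(x_{2n})=(R_{a+b}^*)^nf(x_0)\qquad\text{for all }n.$$
*In particular, $R_{a,b}^*\ge R_{a+b}^*$.*

*Proof.* Put $N=a+b$. For $j=0,\dots,N$ let
$$\theta_j=\frac{j\pi}N,\qquad\lambda_j=\frac{M+m}2-\frac{M-m}2\cos\theta_j ,$$
and take $A=\mathrm{diag}(\lambda_0,\dots,\lambda_N)$. Let $w_0=w_N=1/2$, and $w_j=1$ otherwise. The discrete orthogonality of the cosines gives, for $1\le k\le N$,
$$\sum_{j=0}^Nw_j\cos(k\theta_j)\,\lambda_j^{i-1}=0,\qquad i=1,\dots,k.\tag{11}$$

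The $b$ zeros of $\cos b\theta$ in $(0,\pi)$ are spaced by $\pi/b>\pi/N$. They thus lie in $b$ different intervals $[\theta_j,\theta_{j+1})$. Each of the corresponding intervals $(\lambda_j,\lambda_{j+1})$ contains exactly one zero of $C_N$. Let $Q$ be the polynomial of degree $b$ with these zeros and with $Q(0)=1$. Then $P=C_N/(c_NQ)$ is a polynomial of degree $a$, with $P(0)=1$.

The sign of $Q(\lambda_j)$ is $(-1)^{n_j}$, where $n_j$ is the number of zeros of $\cos b\theta$ in $[0,\theta_j)$. Hence
$$p_j=\frac{w_j\cos b\theta_j}{Q(\lambda_j)}\ge0,\qquad p_0>0 .$$
Let $x_0$ have components $\sqrt{p_j}/\lambda_j$. By (11),
$$\langle Q(A)x_0,A^ix_0\rangle=\sum_jw_j\cos(b\theta_j)\lambda_j^{i-1}=0,\qquad i=1,\dots,b,$$
so that $x_1=Q(A)x_0$. We have $C_N(\lambda_j)=(-1)^j$ and $(-1)^j\cos b\theta_j=\cos a\theta_j$. Therefore
$$\langle P(A)x_1,A^ix_1\rangle=\frac1{c_N}\sum_jw_j\cos(a\theta_j)\lambda_j^{i-1}=0,\qquad i=1,\dots,a,$$
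so that $x_2=P(A)x_1=C_N(A)x_0/c_N$.

The components of $x_2$ are those of $x_0$ multiplied by $\pm1/c_N$. The orthogonality conditions involve only the squares of the components, so the same two polynomials are used in every later cycle. ∎

**Corollary 2.** *For every $s\ge1$ and every $\varrho>1$,*
$$R_{s,2s}^*=R_{3s}^*,\qquad N_{s,2s}^*=N_{3s}^*,$$
*and the worst case is attained in $\mathbb R^{3s+1}$. In (9), $\Gamma$ cannot be replaced by a smaller number, even if the right-hand side is multiplied by a constant independent of $n$.*

*Proof.* Combine Corollary 1, for $m_1=\ell=1$, with Theorem 3 for $(a,b)=(s,2s)$. On the trajectory of Theorem 3, the first $2n$ iterations contain $n$ runs of long iterations and $f(x_{2n})=\Gamma^n(R_s^*R_{2s}^*)^nf(x_0)$. ∎

*Remark 2.* For $s=1$ and $\varrho=100$, we have $N_1^*\simeq0.9608$ and $N_2^*\simeq0.9245$, whereas alternating between the two orders guarantees the asymptotic rate $N_3^*\simeq0.8921$. For any fixed $s$, $\log N_{2s}^*/\log N_{s,2s}^*\to2/3$ as $\varrho\to\infty$. In this limit, halving the order at every other iteration saves one third of the gradient evaluations in the worst case. □

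## 4 Alternating between other pairs of orders

### 4.1 Upper bounds from polynomial inequalities

The bound (3) comes from one polynomial bounded on $[m,M]$. The next theorem gives an analogue for two alternating orders.

**Theorem 4.** *Let $1\le a<b$ and $0<h<4$. Let $\Psi$, $Q$ and $\chi$ be real polynomials of degrees at most $a$, $b$ and $b-a$ respectively, with $\Psi(0)Q(0)\ne0$. Put $\tau_\pm=h\pm\chi$. Assume that on $[m,M]$*
$$|\Psi|\le1,\qquad(Q+\tau_+\Psi)^2\le4\tau_+,\qquad(Q-\tau_-\Psi)^2\le4\tau_- .\tag{12}$$
*Then the orders $b,a,b,a,\dots$ give*
$$f(x_{2n})\le\frac8{4-h}\,[\Psi(0)Q(0)]^{-2n}f(x_0).$$
*In particular, $R_{a,b}^*\le[\Psi(0)Q(0)]^{-2}$.*

*Proof.* Put $\phi=Q+\chi\Psi$ and $\psi=h\Psi$. These have degrees at most $b$ and $a$. By (12), the functions $\Delta_\pm=\tau_\pm-(\phi\pm\psi)^2/4$ are non-negative on $[m,M]$. Let $W=(4h+\phi^2-\psi^2)/8$. For real $u,v,w$ we have the identity
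$$\begin{aligned}&\left(v-\frac{\phi u+\psi w}2\right)^2+\frac{\Delta_+}4(u+w)^2+\frac{\Delta_-}4(u-w)^2\\&\qquad=v^2-\phi\,uv-\psi\,vw+\chi\,uw+Wu^2+(h-W)w^2 .\end{aligned}$$
The quadratic form on the right is thus positive semi-definite at every point of $[m,M]$. In particular $W\le h$. Also $W\ge h(4-h)/8$, because $|\psi|\le h$.

By the spectral theorem, the form remains non-negative when $u,v,w$ are vectors, products are read as inner products, and the polynomials are evaluated at $A$. Let $x,y,z$ be as in Lemma 1, and take
$$u=x,\qquad v=Q(0)y,\qquad w=\Psi(0)Q(0)z .$$
Lemma 1 gives
$$\langle\phi(A)x,y\rangle=\phi(0)|y|^2,\qquad\langle\psi(A)y,z\rangle=h\Psi(0)|z|^2,\qquad\langle\chi(A)x,z\rangle=\chi(0)|y|^2 .$$
The coefficient of $|y|^2$ is $Q(0)[Q(0)-\phi(0)+\chi(0)\Psi(0)]=0$. The contributions of $-\psi\,vw$ and $hw^2$ cancel. We are left with
$$\langle W(A)x,x\rangle\ge[\Psi(0)Q(0)]^2\,\langle W(A)z,z\rangle .$$
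Iterating this inequality and using the two bounds on $W$ completes the proof. ∎

### 4.2 Comparison with a fixed order

**Theorem 5.** *Let $1\le a<b$ and $\varrho>1$. Then*

(i) $R_{a+b}^*\le R_{a,b}^*<R_a^*R_b^*$;

(ii) *if $b\le2a$, then $N_{a,b}^*<N_b^*$.*

*Proof.* Write $(M+m-2t)/(M-m)=\cos\theta$. An even trigonometric polynomial of degree $k$ in $\theta$ is a polynomial of degree $k$ in $t$. Its value at $t=0$ is obtained by setting $\theta=\mathrm i\eta$. Put $\delta=b-a$ and $\xi=\cos\delta\theta$.

(i) The lower bound is Theorem 3. For the upper bound, apply Theorem 4 with $h=1$, $\chi=0$ and
$$\Psi=\cos a\theta,\qquad Q=\xi\cos a\theta-\sqrt2\,\sin\delta\theta\,\sin a\theta .$$
By the Cauchy–Schwarz inequality,
$$(Q\pm\Psi)^2\le(\xi\pm1)^2+2(1-\xi^2)=4-(1\mp\xi)^2\le4,$$
so (12) holds. Moreover $\Psi(0)=c_a$ and $Q(0)=c_b+(\sqrt2-1)\sinh a\eta\,\sinh\delta\eta>c_b$.

(ii) Put $e=2a-b\ge0$, so that $a=e+\delta$ and $b=e+2\delta$. Take $h=3$, $\chi=-2\xi$ and
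$$\Psi=\xi\cos e\theta-\tfrac34\sin\delta\theta\,\sin e\theta,\qquad Q=\tfrac12(7\xi^2-5)\cos e\theta-\tfrac{13}4\,\xi\sin\delta\theta\,\sin e\theta .$$
The degrees are as required, and $|\Psi|\le1$ by the Cauchy–Schwarz inequality. With $F(\xi)=(3\xi^2+6\xi-5)/2$ and $G(\xi)=(7\xi+9)/4$, we have
$$Q\pm\tau_\pm\Psi=F(\pm\xi)\cos e\theta\mp G(\pm\xi)\sin\delta\theta\,\sin e\theta .$$
The square of this expression is at most $F(\pm\xi)^2+(1-\xi^2)G(\pm\xi)^2$. Hence (12) follows from the identity
$$4(3-2\xi)-F(\xi)^2-(1-\xi^2)G(\xi)^2=\tfrac1{16}(1-\xi)^2(13\xi^2+8\xi+11)\ge0 .$$
By Theorem 4, it now suffices to prove
$$[\Psi(0)Q(0)]^2>\frac{c_ac_b^3}{c_\delta}\ge c_b^{2(a+b)/b},\tag{13}$$
since the last term equals $(N_b^*)^{-(a+b)}$.

Put $U=\tanh e\eta\,\tanh\delta\eta\in[0,1)$ and $V=\tanh^2\delta\eta\in(0,1)$. With $c_0=1$, the addition formulae give
$$\Psi(0)=c_ec_\delta\left(1+\tfrac34U\right),\qquad Q(0)=c_ec_\delta^2\left(1+\tfrac{13}4U+\tfrac52V\right),$$
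$$c_a=c_ec_\delta(1+U),\qquad c_b=c_ec_\delta^2(1+2U+V).$$
The first inequality in (13) thus reads
$$\left(1+\tfrac34U\right)\left(1+\tfrac{13}4U+\tfrac52V\right)>(1+U)^{1/2}(1+2U+V)^{3/2}.\tag{14}$$
For fixed $U\in[0,1]$, the left side minus the right side is concave in $V\in[0,1]$. At $V=0$, the difference of the squares of the two sides is
$$U+\tfrac{23}8U^2-\tfrac12U^3-\tfrac{527}{256}U^4\ge0 .$$
At $V=1$, the left side is at least $\frac78\cdot\frac{27}8(1+U)^2$. This exceeds the right side, which equals $2\sqrt2\,(1+U)^2$. So (14) holds for $0<V\le1$.

The second inequality in (13) is equivalent to $\log c_a-\log c_\delta\ge(e/b)\log c_b$. This is an equality when $e=0$. When $e>0$, it says that the mean of $\tanh$ over $[\delta\eta,a\eta]$ is at least its mean over $[0,b\eta]$. That is true because the two intervals have the same centre, the first is contained in the second, and $\tanh$ is concave on $[0,\infty)$. ∎

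### 4.3 The exact rate for the orders $s$ and $3s$

**Theorem 6.** *For every $s\ge1$ and every $\varrho>1$, with $c=c_s$ and $\omega=1+\sqrt2$,*
$$R_{s,3s}^*=\left[(\omega c^2-1)^2-1\right]^{-2}.$$

*Proof.* Let $q(\xi)=\omega^2\xi^3-2\omega\xi$, so that $\xi q(\xi)=(\omega\xi^2-1)^2-1$.

For the upper bound, apply Theorem 4 with $\Psi=C_s$, $Q=q(C_s)$ and the constants $\tau_+=1$, $\tau_-=\omega$. These correspond to $h=(1+\omega)/2$ and $\chi=(1-\omega)/2$. Since $q$ is odd, it suffices to check (12) for $\xi=C_s(t)\in[0,1]$. Put $v=\sqrt\omega\,\xi\in[0,2]$. Then
$$|q(\xi)-\omega\xi|=\sqrt\omega\,|v^3-3v|\le2\sqrt\omega .$$
Also $q(\xi)\le(\omega^2-2\omega)\xi=\xi$, and
$$q(\xi)=\sqrt\omega\,(v^3-2v)\ge-\sqrt{32\omega/27}>-2 .$$
Thus $|q(\xi)+\xi|\le2$, and (12) holds. Theorem 4 gives $R_{s,3s}^*\le[c\,q(c)]^{-2}$.

For the lower bound, we pull back a four-point example through $T_s$. This device is classical, and Chebyshev lifts also appear in Colbrook *et al.* (2026). Let $\Xi=\{\pm1,\pm\omega^{-1/2}\}$. To each $\xi\in\Xi$ attach the $s$ numbers
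$$\lambda_{\xi,j}=\frac{M+m}2-\frac{M-m}2\cos\frac{\arccos\xi+2\pi j}s,\qquad j=0,\dots,s-1 .$$
They satisfy $C_s(\lambda_{\xi,j})=\xi$. Let $A$ be the diagonal matrix with these $4s$ entries, repetitions included, and let $Ax_0=(1,\dots,1)^\top$.

The sum $\sum_jC_k(\lambda_{\xi,j})$ equals $sT_{k/s}(\xi)$ if $s$ divides $k$, and vanishes otherwise. Hence $\sum_j\lambda_{\xi,j}^{i-1}$ is a polynomial in $\xi$ of degree at most two for $1\le i\le3s$, and is a constant for $1\le i\le s$.

Now $\xi q(\xi)$ equals $1$ at $\xi=\pm1$ and $-1$ at $\xi=\pm\omega^{-1/2}$. Together with the symmetry of $\Xi$, this gives
$$\sum_{\xi\in\Xi}\xi^kq(\xi)=0\quad(k=0,1,2),\qquad\sum_{\xi\in\Xi}\xi\,q(\xi)^2=0 .$$
The first relations show that $x_1=Q(A)x_0/q(c)$. The last one shows that $x_2=C_s(A)x_1/c$. Each component of $x_0$ has been multiplied by $\pm1/[c\,q(c)]$, and the cycle repeats as in the proof of Theorem 3. ∎

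*Remark 3.* Theorem 5(ii) needs some restriction on $b/a$. As $\varrho\to1$ we have $c\to\infty$, and
$$R_{s,3s}^*\sim\omega^{-4}c^{-8},\qquad(N_{3s}^*)^{4s}\sim4^{-8/3}c^{-8}.$$
Since $\omega^4<34$ and $4^{8/3}>40$, it follows that $N_{s,3s}^*>N_{3s}^*$ for $\varrho$ close to $1$. □

## 5 Superlinear convergence in $\mathbb R^{2s+1}$

We return to the notation of Sect. 3. The next result extends Theorem 11 of PWZ to every $s$, and to runs of long iterations of either parity. Its proof follows their strategy of bounding the rates of the long iterations by the increments of a monotone sequence. The additional observation is that even a single long iteration leaves the direction of the next short iterate unchanged.

**Theorem 7.** *Let $\mathcal H=\mathbb R^d$ with $d\le2s+1$, and let all orders belong to $\{s,2s\}$. Suppose that the first $n$ iterations include $J\ge1$ runs of at least $\ell\ge1$ long iterations each. Then*
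$$f(x_n)\le(\epsilon^2J)^{-\ell J}f(x_0).$$
*In particular, in these dimensions the periodic algorithm of Corollary 1 satisfies*
$$[f(x_n)/f(x_0)]^{1/n}=O\!\left(n^{-\ell/(m_1+\ell)}\right),$$
*uniformly in $x_0\ne0$ and in $A$ with spectrum in $[m,M]$.*

*Proof.* We may assume that $x_n\ne0$. For $x\neq0$, let $r(x)$ and $r'(x)$ be the factors by which a short and a long iteration from $x$ multiply $f$.

Suppose that a long iteration maps $x$ to $y\ne0$. By (1), no polynomial $\phi$ with $\deg\phi\le2s$ and $\phi(0)\ne0$ can satisfy $\phi(A)x=0$ or $\phi(A)y=0$. Since $A$ is invertible, the minimal polynomials of $x$ and $y$ therefore have degree $d=2s+1$. This has two consequences.

First, by (1), $\mathcal K_s(x)$ and $\mathcal K_s(y)$ are orthogonal subspaces of dimension $s$. Again by (1), the non-zero vectors $\hat x$ and $\hat y$ are orthogonal to both subspaces. Hence $\hat y$ is parallel to $\hat x$.

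Second, $x$ is orthogonal to the hyperplane $\mathcal K_{2s}(y)$, so a long iteration maps $y$ to a multiple of $x$. This is Forsythe's two-point cycle (PWZ, Theorem 3). By (2) the multiple is $r'(x)x$, whence $r'(y)=r'(x)$.

Define $u_0=x_0$ and $u_{i+1}=\hat u_i$. By induction on $k\le n$, if exactly $i$ short iterations precede $x_k$, then $x_k$ is parallel either to $u_i$ or to the long iterate of $u_i$. Every long iteration preceded by exactly $i$ short ones thus has rate $r'(u_i)$. Different runs correspond to different values of $i$.

Fix such an $i$, and let $y$ be the long iterate of $u_i$. Since $y\neq0$, the vectors $u_0,\dots,u_{i+1}$ are non-zero. For $j\le i$, (2) gives $\langle u_{j+2},u_j\rangle=|u_{j+1}|^2$, so that $r(u_j)\le r(u_{j+1})$ by the Cauchy–Schwarz inequality.

Write $r=r(u_i)$, $r^+=r(u_{i+1})$ and $r'=r'(u_i)$. By (1), $\langle y,u_i\rangle=\langle y,u_{i+2}\rangle=|y|^2$. The Cauchy–Schwarz inequality for $u_i-y$ and $u_{i+2}-y$ then gives
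$$(r-r')^2\le(1-r')(rr^+-r'),$$
that is, $r'(1-2r+rr^+)\le r(r^+-r)$. As $r\le r^+\le c^{-2}$, we obtain
$$r'(u_i)\le\frac r{(1-r)^2}\,(r^+-r)\le\frac{c^2}{\epsilon^2}\,\bigl[r(u_{i+1})-r(u_i)\bigr].$$

The increments on the right, taken over distinct values of $i$, add up to at most $c^{-2}$. The rates of the $J$ runs therefore add up to at most $\epsilon^{-2}$. By the inequality of arithmetic and geometric means, their product is at most $(\epsilon^2J)^{-J}$. Each of these rates occurs at least $\ell$ times, and no iteration increases $f$. This proves the bound. For the periodic algorithm, take $J=\lfloor n/(m_1+\ell)\rfloor$. ∎

*Remark 4.* For the alternation of steepest descent and optimum 2-gradient iterations, the worst case is now known in every dimension. Convergence is superlinear for $d\le3$, by Theorem 7. For every $d\ge4$, the worst-case asymptotic rate per cycle is exactly $R_3^*$, by Corollary 2. □

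## 6 Open questions

The value of $R_{a,b}^*$ has been determined only for $b=2a$ and $b=3a$. In particular, we do not know whether the lower bound $R_{2s+1}^*$ is the exact value of $R_{s,s+1}^*$ when $s\ge2$.

Corollary 1 has been shown to be sharp only for $m_1=\ell=1$. For $s=1$, $m_1=1$, $\ell=8$ and $\varrho=100$, it gives a rate of about $0.919$ per gradient evaluation, while PWZ report averages of $0.72$ to $0.74$ on random problems. It remains open how much of this gap is due to the bound, and how much to the difference between worst-case and typical trajectories.
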